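# Minimax Mistake Bounds for Online Multitask Classification under Convex Relatedness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many mistakes a deterministic online learner must make on $K$ linear classification tasks when it knows that the Gram matrix of the task vectors lies in a given compact convex set. In sufficiently high dimension, the multitask Perceptron with the best fixed interaction matrix is optimal up to $K$ mistakes. Our main result covers every dimension $d\ge2$. It applies to sequences separable with unit margin, and to convex constraints that remain true when the norms of the task vectors and the distances between them shrink. Up to universal constant factors and an additive $O(K)$, the minimax number of mistakes equals one variational expression involving the largest principal minor of the inverse interaction matrix. For a single graph regularizer the additive term is $O(1)$. As applications, tasks on a planar grid cost $\Theta(K\log\min\{K,d\})$ mistakes, while a task metric with packing numbers of the same order costs $\Theta(K\log^2\min\{K,d\})$.

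## 1 Introduction

Prior knowledge that several classification tasks are related should reduce the number of mistakes needed to learn them. Cavallanti, Cesa-Bianchi and Gentile [2] made this quantitative. Their multitask Perceptron, based on the kernels of [5], spreads each update over all tasks through a positive definite *interaction matrix* $A$. They proposed several choices of $A$, including graph Laplacians, and closed by asking for lower bounds in terms of task relatedness.

For one quadratic constraint in high dimension the answer is easy, because the adversary can spend its whole budget on one task. However, the basic notion of relatedness in [2] is that the task vectors have small pairwise distances, and this imposes many constraints at once. It is then unclear whether a single interaction matrix can exploit all of them, and how the answer depends on the dimension $d$ of the instances. We address both questions.

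The closest lower bounds we know concern regret for particular classes: tasks of bounded variance [3], and the trace norm ball under random task activations [13]. In single-task optimization, Levy and Duchi [14], following [4], use a minimax theorem to show that diagonal preconditioning is optimal up to constants on orthosymmetric, quadratically convex sets. Bounds on pairwise distances also describe a class of Lipschitz maps from the tasks into $\mathbb R^d$. Such classes are usually analyzed through packing or covering numbers, in the scalar case [7] and in the vector case [19]. We will see that the order of the packing numbers does not determine the mistake bound.

In Section 3 we treat an arbitrary compact convex set of Gram matrices in high dimension. The best Perceptron bound turns out to be exact up to an additive $K$, at every level of hinge loss. The minimax step follows [4, 14] and uses a trace norm formula that also appears in [13]. We deduce that weighted Laplacians are optimal when upper bounds on distances are known, although their bounds can be exponentially worse than optimal when exact distances are known.

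Section 4 contains the main result, a characterization for separable sequences and convex constraints on distances in every dimension $d\ge2$. The upper bound adapts the analysis of Bayesian logistic regression in [11]. Most of the work is in the lower bound, which uses different adversaries above and below the distance scale $\sqrt d$. Section 5 specializes the result to graph regularizers and to arbitrary task metrics, and computes three examples.

## 2 Learning protocol and notation

We use the protocol of [2]. At time $t$ an adversary reveals a task $i_t\in\{1,\dots,K\}$ and a unit vector $x_t\in\mathbb R^d$. The learner predicts a label and then sees $y_t\in\{-1,1\}$. All learners are deterministic. The hinge loss of $U=[u_1,\dots,u_K]\in\mathbb R^{d\times K}$ is $\sum_t[1-y_tu_{i_t}^\top x_t]_+$.

A *configuration* is a matrix $V=[v_1,\dots,v_K]$ with any number of rows. We always add an index $0$ with $v_0=0$, so that norms are special cases of distances.

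A *model* is a nonempty compact set $\mathcal G$ of positive semidefinite $K\times K$ matrices. We say that $V$ *belongs to* $\mathcal G$ if $V^\top V\in\mathcal G$. Let $m^*(\mathcal G,d,H)$ be the smallest mistake bound that a learner can guarantee on all sequences where some $U\in\mathbb R^{d\times K}$ belonging to $\mathcal G$ has hinge loss at most $H$. We write $m^*(\mathcal G,d)$ for the separable case $H=0$, and $d=\infty$ for instances in $\ell_2$.

A *distance model* is a convex model with the following property: if $V$ belongs to it and $\|v_i'-v_j'\|\le\|v_i-v_j\|$ for all $0\le i,j\le K$, then $V'$ belongs to it. There are two main examples.

- **Metric models.** Given a metric $\rho$ on $\{0,\dots,K\}$, the model $\mathcal G_\rho$ requires $\|v_i-v_j\|\le\rho(i,j)$ for all $i,j$.
- **Graph models.** Given a connected graph on $\{0,\dots,K\}$ with weights $w_{ij}\ge0$, define the grounded Laplacian $L_w\succ0$ by $\operatorname{tr}(L_wV^\top V)=\sum_{i<j}w_{ij}\|v_i-v_j\|^2$. The model requires this sum to be at most a budget $\beta>0$. The interaction matrices in Sections 3.1–3.3 of [2] all have the form $L_w$.

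For $A\succ0$ put
$$h(A)=\max_{G\in\mathcal G}\operatorname{tr}(AG),\qquad c_A=\max_i(A^{-1})_{ii},\qquad B(\mathcal G)=\inf_{A\succ0}c_A\,h(A).$$
Thus $B(\mathcal G)$ is the best bound that the Perceptron analysis of [2] gives in the separable case. We abbreviate $B(\{V^\top V\})$ to $B(V)$.

The constants $c,C$, and those hidden in $O,\Omega,\Theta$, are universal and have not been optimized. We write $\ln_+=\max\{\ln,0\}$. We use Kirszbraun's theorem [12]: a 1-Lipschitz map from a subset of one Euclidean space into another extends to a 1-Lipschitz map on the whole space.

## 3 Optimality of the multitask Perceptron in high dimension

The multitask Perceptron keeps vectors $w_1,\dots,w_K$, initially zero, and predicts the sign of $w_{i_t}^\top x_t$. After a mistake it adds $y_t(A^{-1})_{j,i_t}x_t$ to each $w_j$.

**Theorem 1** *Let $\mathcal G$ be a convex model with $B=B(\mathcal G)>0$. Let $H\ge0$, and let $F$ be the positive solution of $F=H+\sqrt{BF}$. If $d\ge F+K$, then*
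$$F-K<m^*(\mathcal G,d,H)\le F .$$
*The upper bound holds in every dimension and is achieved by the multitask Perceptron with a fixed interaction matrix.*

**Remark** In the separable case $F=B$. Convexity cannot be dropped. If $u_i=\pm u$ with unknown signs and $\|u\|\le R$, then averaging over the signs gives $B\ge B(RI)=KR^2$. Yet Weighted Majority [15] over $2^K$ Perceptrons makes only $O(K+R^2)$ mistakes.

The proof uses a dual description of $B$.

**Lemma 2** *For every configuration $V$,*
$$\sqrt{B(V)}=\max_{p,Q}\sum_i\sqrt{p_i}\,q_i^\top v_i=\max_Q\Big(\sum_i(q_i^\top v_i)^2\Big)^{1/2},\tag{1}$$
*where $p$ is a probability vector and $Q=[q_1,\dots,q_K]$ has operator norm at most one. For every convex model,*
$$B(\mathcal G)=\max\Big\{\sum_iV_{ii}^2:\ V\in\mathbb R^{K\times K},\ V^\top V\in\mathcal G\Big\}.\tag{2}$$

**Proof:** Write $P=\operatorname{diag}(p)$. Optimizing the scale of $A$ and applying Sion's minimax theorem gives
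$$2\sqrt{B(\mathcal G)}=\inf_A\big[h(A)+c_A\big]=\max_{G\in\mathcal G,\,p}\ \inf_A\big[\operatorname{tr}(AG)+\operatorname{tr}(A^{-1}P)\big].$$

For $G=V^\top V$, the inner infimum is $2\|VP^{1/2}\|_*$, where $\|\cdot\|_*$ is the trace norm. Indeed, it is at least this value because $\|VP^{1/2}\|_*\le\|VA^{1/2}\|_F\|A^{-1/2}P^{1/2}\|_F$. If $G,P\succ0$, equality holds at $A=P^{1/2}(P^{1/2}GP^{1/2})^{-1/2}P^{1/2}$. In general, add $\varepsilon I$ to both matrices and let $\varepsilon\to0$.

Now $\|VP^{1/2}\|_*=\max_Q\sum_i\sqrt{p_i}\,q_i^\top v_i$. Maximizing over $p$ and the signs of the $q_i$ proves (1). When $V$ is square, the optimal $Q$ can be taken orthogonal. Replacing $V$ by $Q^\top V$ proves (2). ∎

**Proof of Theorem 1:** Suppose the Perceptron makes $m$ mistakes, and let $X$ be the sum of $y_tx_te_{i_t}^\top$ over them. Each mistake increases $\operatorname{tr}(XA^{-1}X^\top)$ by at most $c_A$. Hence
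$$m-H\le\operatorname{tr}(U^\top X)\le\sqrt{m\,c_Ah(A)}.$$
Since $m$ is an integer, taking $c_Ah(A)$ sufficiently close to $B$ gives $m\le F$.

For the lower bound, take $V$ attaining (2), changing the signs of rows so that $V_{ii}\ge0$. Set $n_i=\lfloor FV_{ii}^2/B\rfloor$, so that $F-K<\sum_in_i\le F$. Reserve $\max\{n_i,1\}$ coordinate vectors of $\mathbb R^d$ for task $i$, disjointly over the tasks. Present $n_i$ of them to task $i$, always contradicting the learner.

Let $g_i=n_i^{-1/2}\sum_{t:i_t=i}y_tx_t$, or the unused reserved vector if $n_i=0$. The $g_i$ are orthonormal, so $U=[g_1,\dots,g_K]V$ belongs to $\mathcal G$. Its margin on each example of task $i$ is $V_{ii}/\sqrt{n_i}\ge\sqrt{B/F}$. Its hinge loss is therefore at most $F(1-\sqrt{B/F})=H$. ∎

### 3.1 Upper bounds on pairwise distances

The entry $(L_w^{-1})_{ii}$ is the effective resistance $R_w(0,i)$, a quantity familiar from Perceptron bounds on graphs [9]. For metric models, Laplacians are as good as arbitrary interaction matrices. A similar duality between increment bounds and weights on pairs occurs in the theory of stochastic processes [18].

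**Corollary 3** *For the model $\mathcal G_\rho$ and every $A\succ0$, there are weights $w$ with $L_w\succeq A$ and $h(L_w)=h(A)$. Moreover,*
$$B(\mathcal G_\rho)=\inf_w\Big(\max_iR_w(0,i)\Big)\sum_{i<j}w_{ij}\,\rho(i,j)^2 .\tag{3}$$

**Proof:** The semidefinite program defining $h(A)$ is strictly feasible at $G=\varepsilon I$. By strong duality,
$$h(A)=\min\Big\{\sum_{i<j} w_{ij}\rho(i,j)^2:\ w\ge0,\ L_w\succeq A\Big\}.$$
Every $w$ satisfies $h(L_w)\le\sum w_{ij}\rho(i,j)^2$. Also, $L_w\succeq A$ implies $h(L_w)\ge h(A)$ and $c_{L_w}\le c_A$. Both claims follow. ∎

**Remark** Exact distances can be much more informative than upper bounds. Let $V$ list the $K=2^k$ vertices of $\{-1,1\}^k$. By (1), $B(V)\le k\|Q\|_F^2\le k^2$ for the maximizing $Q$.

If $\rho$ is the metric of $V$, then $\mathcal G_\rho$ contains the identity, so $B(\mathcal G_\rho)\ge2^k$. Since $\operatorname{tr}(L_wV^\top V)=\sum w_{ij}\rho(i,j)^2$, formula (3) shows that every Laplacian gives a bound of at least $2^k$ on $V$ itself.

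### 3.2 A known configuration

Theorem 1 applies to a single Gram matrix. In that case the learner knows the task vectors up to a common isometry. The additive $K$ can then be exchanged for a constant perturbation of each vector, which matters when there are more tasks than mistakes. Define
$$B_\varepsilon(V)=\min\{B(V'):\ v_i'\in\operatorname{span}(V),\ \|v_i'-v_i\|\le\varepsilon\text{ for all }i\}.$$

**Theorem 4** *For every configuration $V$ and all $0\le\varepsilon<1<\eta$,*
$$\big\lfloor(1-1/\eta)^2B_\eta(V)\big\rfloor\le m^*(\{V^\top V\},\infty)\le\frac{B_\varepsilon(V)}{(1-\varepsilon)^2}.$$

We use the theorem of Marcus, Spielman and Srivastava [17]. If $\zeta_1,\dots,\zeta_n$ are independent, finitely supported random vectors with $\sum_t\mathbb E\zeta_t\zeta_t^\top=I$ and $\mathbb E\|\zeta_t\|^2\le\delta$, then $\|\sum_t\zeta_t\zeta_t^\top\|\le(1+\sqrt\delta)^2$ with positive probability. Adding short deterministic vectors shows that "$\preceq I$" suffices in place of "$=I$".

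**Proof:** Work in the span of $V$. A comparator has the form $JV$ for an isometry $J$. If $V'$ attains $B_\varepsilon(V)$, then $JV'/(1-\varepsilon)$ also has zero hinge loss. The Perceptron bound gives the right-hand inequality.

For the other inequality, note that the matrices $QP^{1/2}$ in (1) form the compact convex set $\{X:X^\top X\preceq\operatorname{diag}(p)\text{ for some }p\}$. The minimax theorem yields $p$ and $Q$ with
$$\sqrt{B_\eta(V)}=\sum_i\sqrt{p_i}\,\big(q_i^\top v_i-\eta\|q_i\|\big).$$
Assume this is positive, and keep only the indices with $q_i^\top v_i>\eta\|q_i\|$. For these, set $\gamma_i=(q_i^\top v_i)^2$ and $a_i=q_i/(q_i^\top v_i)$. Then
$$\sum_i\gamma_i\ge B_\eta(V),\qquad\sum_i\gamma_ia_ia_i^\top\preceq I,\qquad\|a_i\|\le1/\eta,\qquad a_i^\top v_i=1.$$

Let $\theta=(1-1/\eta)^2$. Draw $n=\lfloor\theta B_\eta(V)\rfloor$ indices independently, with probabilities proportional to $\gamma_i$. Applying [17] to $a_{i_t}/\sqrt\theta$, we find an outcome with
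$$\Big\|\sum_ta_{i_t}a_{i_t}^\top\Big\|\le(\sqrt\theta+1/\eta)^2=1.$$
Present $e_t$ to task $i_t$ and contradict the learner. The map $T=\sum_ty_te_ta_{i_t}^\top$ is a contraction. Thus the vectors $u_i=(Tv_i,(I-T^\top T)^{1/2}v_i)$ have Gram matrix $V^\top V$, and they have margin one on all $n$ examples. ∎

## 4 The finite-dimensional extension

The adversaries above spend one dimension per mistake. In fixed dimension, the largest diagonal entry of $A^{-1}$ has to be replaced by its largest principal minor. Define
$$\Delta(A)=\max_{S\subseteq\{1,\dots,K\}}\ln\det\big((A^{-1})_{SS}\big),\qquad\Psi_d(\mathcal G)=\inf_{A\succ0}\big[h(A)+d\,\Delta(A)\big],$$
where the empty set contributes zero.

**Theorem 5** *There is a universal $c>0$ such that, for every $K$, every distance model $\mathcal G$, and every $d\ge2$,*
$$c\,\Psi_d(\mathcal G)-K\ \le\ m^*(\mathcal G,d)\ \le\ 5\,\Psi_d(\mathcal G).$$

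**Remark** By Hadamard's inequality, $\Delta(A)=0$ exactly when $c_A\le1$. Hence $\Psi_d\le B$. For metric models, Corollary 3 shows that the infimum defining $\Psi_d$ can again be restricted to Laplacians.

Convexity alone is insufficient in fixed dimension. For $\mathcal G=\{G:0\preceq G\preceq dI\}$ we have $\Psi_d\ge\inf_Ad(\operatorname{tr}A-\ln\det A)=dK$. But every $U\in\mathbb R^{d\times K}$ belonging to $\mathcal G$ has $\|U\|_F^2\le d^2$, so $m^*\le d^2$.

### 4.1 The algorithm

Let $\sigma(z)=1/(1+e^{-z})$. The learner in Figure 1 is a mistake-driven form of Bayesian logistic regression.

> **Parameters:** Interaction matrix $A\succ0$.
>
> **Initialization:** $\mu=\pi$, the law of a $d\times K$ matrix $[w_1,\dots,w_K]$ with independent $N(0,A^{-1})$ rows.
>
> For $t=1,2,\dots$:
> 1. Receive $i_t$ and $x_t$.
> 2. Predict $+1$ if $\mathbb E_\mu\,\sigma(w_{i_t}^\top x_t)\ge1/2$, and $-1$ otherwise.
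> 3. Receive $y_t$. On a mistake, multiply the density of $\mu$ by $\sigma(y_tw_{i_t}^\top x_t)$ and renormalize.

Figure 1: The Bayesian multitask classifier.

**Lemma 6** *If $U$ has hinge loss $H$, the algorithm in Figure 1 makes at most $5\big(H+\operatorname{tr}(AU^\top U)+d\Delta(A)\big)$ mistakes.*

**Proof:** We compare with a Gaussian distribution, as in [11]. Let $m_i$ count the mistakes on task $i$, and put
$$m=\sum_im_i,\qquad D=\frac{\operatorname{diag}(m_1,\dots,m_K)}{4d},\qquad\Sigma=(A+D)^{-1}.$$
Let $\nu$ be Gaussian with mean $2U$ and independent rows of covariance $\Sigma$. Write $\ell=-\ln\sigma$.

Every normalizing factor in Step 3 is at most $1/2$. Jensen's inequality therefore gives
$$m\ln2\le\mathrm{KL}(\nu\|\pi)+\sum_{\text{mistakes}}\mathbb E_\nu\,\ell(y_tw_{i_t}^\top x_t),$$
where
$$\mathrm{KL}(\nu\|\pi)=2\operatorname{tr}(AU^\top U)+\tfrac d2\ln\det(I+A^{-1}D)-\tfrac d2\operatorname{tr}(D\Sigma).$$

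The function $\ell$ is decreasing and 1-Lipschitz, with $\ell''\le1/4$. So the sum of expected losses is at most $m\ell(2)+2H+\frac18\sum_im_i\Sigma_{ii}$. The last term equals $\frac d2\operatorname{tr}(D\Sigma)$ and cancels. Also,
$$\det(I+A^{-1}D)=\sum_S\det\big((A^{-1})_{SS}\big)\prod_{i\in S}D_{ii}\le e^{\Delta(A)+m/(4d)}.$$
Hence
$$\big(\ln2-\ell(2)-\tfrac18\big)m\le2H+2\operatorname{tr}(AU^\top U)+\tfrac d2\Delta(A).$$
The coefficient on the left exceeds $0.44$. ∎

### 4.2 An adversary for large distances

From now on $d\ge2$ and $\tau=900\sqrt d$. We write $m^*$ for $m^*(\mathcal G,d)$.

**Lemma 7** *Let $\rho$ be a pseudometric on $\{0,\dots,K\}$ such that every $U$ with $\|u_i-u_j\|\le\rho(i,j)$ for all $i,j$ belongs to $\mathcal G$. Let $z_0=0,z_1,\dots,z_N$ be indices, and let $r_1,\dots,r_N\ge\tau$ satisfy $\rho(z_k,z_l)\ge r_k$ whenever $l<k$. Then*
$$m^*\ge\frac d{12}\sum_{k=1}^N\ln\frac{r_k}{\sqrt d}.$$

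**Proof:** Put $a_k=(r_k/\sqrt d)^{1/2}\ge30$, and consider the functions
$$f=\sum_k\theta_k\varphi_k,\qquad\varphi_k(i)=\big[1-4\rho(i,z_k)/r_k\big]_+,\qquad0\le\theta_k\le a_k.$$
We have $\varphi_k(z_k)=1$ and $\varphi_k(z_l)=0$ for $l<k$. In particular $f(0)=0$.

The $k$th summand has Lipschitz constant at most $4a_k/r_k=4/(a_k\sqrt d)$. If $l<k$ and both $\varphi_l(i)$ and $\varphi_k(i)$ are positive, then $r_k<(r_k+r_l)/4$, so $a_l>\sqrt3\,a_k$. Summing over the summands that are nonzero at $i$ or at $j$ gives
$$|f(i)-f(j)|\le\frac{8\,\rho(i,j)}{30(1-3^{-1/2})\sqrt d}\le\frac{\rho(i,j)}{\sqrt{2d}}.$$
Consequently, for any $d-1$ such functions, the vectors
$$u_i=\big(f_1(i),\dots,f_{d-1}(i),\ \rho(i,0)/\sqrt2\big)$$
form a configuration belonging to $\mathcal G$.

For each coordinate $b<d$, the adversary fixes the coefficients of $f_b$ in increasing order of $k$. Once $\theta_1,\dots,\theta_{k-1}$ are fixed, $f_b(z_k)$ ranges over an interval of length $a_k$, and later coefficients do not affect it. The adversary runs a binary search on this interval.

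Let $s$ be the current midpoint. Since $s$ is a feasible value, $|s|\le\rho(z_k,0)/\sqrt{2d}$. The vector
$$e_b-\frac{\sqrt2\,s}{\rho(z_k,0)}\,e_d$$
has length at most $\sqrt2$, and its inner product with $u_{z_k}$ is $f_b(z_k)-s$. Present its normalization to task $z_k$, choose the label $y$ that contradicts the learner, and retain the values with $y(f_b(z_k)-s)\ge\sqrt2$. All retained values give margin at least one.

An interval of length $\lambda\ge6$ is replaced by one of length $\lambda/2-\sqrt2\ge\lambda/4$. The search therefore forces at least $\log_4(a_k/6)\ge\frac13\ln a_k$ mistakes, after which any remaining value is fixed. Sum over $k$ and over the $d-1\ge d/2$ coordinates. ∎

### 4.3 An adversary for small distances

For short task vectors, the high-dimensional lower bound survives in $\mathbb R^d$ up to a constant factor and an additive $O(K)$. A random projection alone does not prove this, since $K$ may be far larger than $e^d$.

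We first modify the configuration so that only $O(dK)$ distance constraints need checking. We then repair the violated ones by Lipschitz extension. Related uses of locality and extension in dimension reduction appear in [1, 8].

**Lemma 8** *If $V$ belongs to a distance model $\mathcal G$ and $\|v_i\|\le\tau$ for all $i$, then $B(V)\le C(m^*+K)$.*

**Proof:** By (2), we may assume that $V$ is $K\times K$ and $\sum_iV_{ii}^2=B(V)$.

*Localization.* Put each task in a set $Z$ independently with probability $1/d$. Let $s_i$ be the distance from $v_i$ to $\{0\}\cup\{v_z:z\in Z\}$. Call an ordered pair of tasks $(i,j)$ *close* if $\|v_i-v_j\|<s_i$.

List the tasks by distance from $v_i$. Every $j$ with $(i,j)$ close precedes all members of $Z$ in this list, so the expected number of such $j$ is at most $d$. Thus $d|Z|/K+\#\{\text{close pairs}\}/(dK)$ has expectation at most two. Fix $Z$ with $|Z|\le2K/d$ and at most $2dK$ close pairs.

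Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{v_z:z\in Z\}$. Put $f_i=(I-\Pi)v_i$ and $b_i=e_i^\top f_i$. Then
$$\|f_i\|\le s_i\le\|v_i\|,\qquad\|f_i-f_j\|\le\|v_i-v_j\|.$$
The diagonal changes little, because
$$\sum_i(V_{ii}-b_i)^2\le\tau^2\sum_i\|\Pi e_i\|^2\le\tau^2|Z|=O(K).$$
Set $n_i=\lfloor b_i^2/10^8\rfloor\le d$ and $n=\sum_in_i$. Then $B(V)=O(n+K)$. It remains to prove that $m^*>n/16$ whenever $n\ge\max\{K,4\}$.

*Random examples.* Give $n_i$ examples to task $i$, in a fixed order. Draw all instances uniformly from $\{\pm d^{-1/2}\}^d$ and all labels uniformly from $\{\pm1\}$, independently. Let $\xi_t=y_tx_t$, and define
$$\Gamma=\sum_t\frac{\operatorname{sgn}(b_{i_t})}{\sqrt{n_{i_t}}}\ \xi_te_{i_t}^\top\in\mathbb R^{d\times K}.$$

For a fixed $a\in\mathbb R^K$ we have $\Gamma a=\sum_t\alpha_t\xi_t$ with $\sum_t\alpha_t^2\le\|a\|^2$. A Rademacher sum $X$ of variance at most one satisfies $\mathbb Ee^{X^2/4}\le\sqrt2$. The coordinates of $\Gamma a$ are independent, so
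$$\Pr\big(\|\Gamma a\|>5\|a\|\big)\le2^{d/2}e^{-25d/4}\le e^{-5d}.$$

Call task $i$ *bad* if $\|\Gamma a\|>5\|a\|$ for $a=f_i$, or for some $a=f_i-f_j$ with $(i,j)$ close. Otherwise call it *good*. There are at most $3dK$ conditions in total. The expected number of examples on bad tasks is therefore at most $3d^2e^{-5d}K\le n/100$.

*Extension.* For good tasks put $u_i=\Gamma f_i/10$. Then $\|u_i\|\le s_i/2\le\|v_i\|$. Consider two good tasks $i,j$. If either $(i,j)$ or $(j,i)$ is close, then $\|u_i-u_j\|\le\|v_i-v_j\|/2$. Otherwise,
$$\|u_i-u_j\|\le(s_i+s_j)/2\le\|v_i-v_j\|.$$
Thus $v_i\mapsto u_i$, together with $0\mapsto0$, is a well-defined 1-Lipschitz map. Kirszbraun's theorem extends it to the bad tasks. The resulting $U\in\mathbb R^{d\times K}$ belongs to $\mathcal G$.

*Margins.* For an example $t$ of task $i$,
$$\xi_t^\top\Gamma f_i=\frac{|b_i|}{\sqrt{n_i}}+\sum_{t'\ne t}\alpha_{t'}\,\xi_t^\top\xi_{t'}.$$
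The first term is at least $10^4$. The sum has mean zero and variance at most $\|f_i\|^2/d\le900^2$. By Chebyshev's inequality, the whole expression is below $10$ with probability at most $1/100$.

Including the bad tasks, the expected number of examples on which $U$ has margin below one is at most $n/50$. By Markov's inequality and averaging, we can fix the instances so that the following holds. For at least half of all label vectors, some $U$ belonging to $\mathcal G$ has margin at least one on all but at most $n/16$ examples.

*Counting.* Suppose $m^*\le n/16$. For each such label vector, run an optimal learner on the examples where its $U$ has margin at least one. Give each position one of four symbols: correct, mistaken, omitted with label $+1$, or omitted with label $-1$.

The resulting word determines the labels, since the learner can be simulated. At most $n/8$ of its symbols differ from "correct". The entropy bound on binomial sums now gives
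$$2^{n-1}\le\sum_{k\le n/8}\binom nk3^k<2^{3n/4},$$
which is impossible for $n\ge4$. ∎

### 4.4 Combining the two scales

We show that these two adversaries account for all of $\Psi_d$. The *farthest-point traversal* [6] starts at $z_0=0$ and repeatedly adds an index $z_k$ farthest from those already chosen. The distance $r_k$ of $z_k$ from its predecessors is its *radius*. The radii are nonincreasing.

**Lemma 9** *Run the traversal on a configuration $V$, and let $r_1,\dots,r_N$ be the radii exceeding $\tau$. Let $\Pi$ be the orthogonal projection onto $E=\operatorname{span}\{v_{z_1},\dots,v_{z_N}\}$, and put $V'=(I-\Pi)V$. Then $\|v_i'\|\le\tau$ for all $i$, and*
$$\Psi_d(\{V^\top V\})\le6B(V')+10^6\,d\sum_{k=1}^N\ln\frac{r_k}{\sqrt d}.$$

**Proof:** Each $v_i$ is within $\tau$ of some $v_{z_k}$ with $0\le k\le N$. This proves the first claim.

Given $\varepsilon>0$, choose $M_1\succ0$ with diagonal entries at most $1/(2e)$ and $\operatorname{tr}(M_1^{-1}V'^\top V')\le2eB(V')+\varepsilon$. Let $M_2$ be the Gram matrix of the vectors $g_i=\Pi v_i/\tau$, and take $A=(M_1+M_2)^{-1}$.

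We have $V^\top V=V'^\top V'+\tau^2M_2$. Also $A\preceq M_1^{-1}$ and $\operatorname{tr}(AM_2)\le\operatorname{rank}M_2\le N$. Hence
$$\operatorname{tr}(AV^\top V)\le2eB(V')+\varepsilon+\tau^2N.\tag{4}$$

To bound $\Delta(A)$ we twice use the concavity inequality
$$\ln\det X\le\ln\det Y+\operatorname{tr}(Y^{-1}X-I)\qquad(X,Y\succ0).$$
First, for every set $S$,
$$\begin{aligned}\ln\det(M_1+M_2)_{SS}&\le\ln\det\big(I+e(M_1+M_2)_{SS}\big)-|S|\\&\le\ln\det\big(I+e(M_2)_{SS}\big)-|S|/2\\&=\ln\det\Big(I_E+e\sum_{i\in S}g_ig_i^\top\Big)-|S|/2.\end{aligned}$$

On $E$, define $Y_0=I_E+\tau^{-2}\sum_{k=1}^Nv_{z_k}v_{z_k}^\top$. Each $g_i$ is the sum of some $v_{z_k}/\tau$ and a vector of length at most one, so $g_i^\top Y_0^{-1}g_i\le4$. Applying the concavity inequality to the last determinant with $Y=8eY_0$ gives
$$\Delta(A)\le N\ln(8e)+\ln\det Y_0 .$$

Finally, $\det Y_0$ is the Gram determinant of the vectors $(e_k,v_{z_k}/\tau)\in\mathbb R^N\oplus E$. The squared distance of the $k$th vector from the span of its predecessors is at most $2+r_k^2/\tau^2\le3r_k^2/\tau^2$. Therefore
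$$\Delta(A)\le\sum_k\ln\frac{24e\,r_k^2}{\tau^2}\le2\sum_k\ln\frac{r_k}{\sqrt d}.$$
Combine this with (4), using $N\le\sum_k\ln(r_k/\sqrt d)$, and let $\varepsilon\to0$. ∎

**Proof of Theorem 5:** Lemma 6 gives the upper bound.

For the lower bound, note that $((A^{-1})_{SS})^{-1}$ is a Schur complement of $A$ and hence is matrix concave in $A$. Since $\ln\det$ is concave and increasing, $\Delta$ is convex. Sion's theorem gives a configuration $V$ belonging to $\mathcal G$ with
$$\Psi_d(\mathcal G)=\Psi_d(\{V^\top V\}).\tag{5}$$

Apply Lemma 9 to $V$. The projection $V'$ belongs to $\mathcal G$, so Lemma 8 gives $B(V')=O(m^*+K)$. Lemma 7, with $\rho(i,j)=\|v_i-v_j\|$, bounds the remaining term by $O(m^*)$. Thus $\Psi_d(\mathcal G)\le C(m^*+K)$. ∎

## 5 Graph regularizers and task metrics

### 5.1 A single graph

For a graph model, the additive $K$ can be replaced by one. Taking $L_w=I+L$ determines, up to constants, how far the separable bound in [2, Corollary 3] can be improved for every graph and every $d\ge2$.

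**Corollary 10** *Let $\mathcal G$ be the graph model with budget $\beta$, let $M=L_w^{-1}$, and let $d\ge2$. Then $c\Psi_d(\mathcal G)-1\le m^*(\mathcal G,d)\le5\Psi_d(\mathcal G)$, where*
$$\Psi_d(\mathcal G)=\inf_{\lambda>0}\Big[\lambda\beta+d\max_S\ln\det(M_{SS}/\lambda)\Big].$$

**Proof:** We have $h(A)=\lambda\beta$ for the least $\lambda$ with $A\preceq\lambda L_w$. Replacing $A$ by $\lambda L_w$ does not increase $\Delta$, which proves the formula.

Choose $i$ maximizing $M_{ii}$. For any $u$ with $\|u\|^2\le\beta M_{ii}$, the configuration $u_j=(M_{ji}/M_{ii})u$ belongs to $\mathcal G$. Orthonormal instances on task $i$ therefore force $\min\{d,\lfloor\beta M_{ii}\rfloor\}$ mistakes. If $m^*<d$, this gives $\Psi_d\le\beta M_{ii}<m^*+1$.

Now suppose $m^*\ge d$. For $|S|=k\ge1$, the matrix
$$G=(\beta/k)\,M_{\cdot S}(M_{SS})^{-1}M_{S\cdot}$$
lies in $\mathcal G$ and has $G_{SS}=\beta M_{SS}/k$. In a configuration with this Gram matrix, order the vectors indexed by $S$. Let $r_j$ be the distance of the $j$th from the span of its predecessors, so that $\det G_{SS}=\prod_jr_j^2$. Lemma 7, applied to those with $r_j\ge\tau$, gives
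$$\ln\det\big(\beta M_{SS}/(k\tau^2)\big)\le24m^*/d.$$

Put $k_0=\lceil24m^*/d\rceil\le25m^*/d$ and $\lambda=ek_0\tau^2/\beta$. For $k\le k_0$ we obtain $\ln\det(M_{SS}/\lambda)\le24m^*/d-k$. In particular, every principal minor of $M/\lambda$ of order $k_0$ is at most one.

Szász's inequality [10, Section 7.8] bounds the determinant of a positive definite matrix by a positive power of the product of its principal minors of any fixed order. So all larger principal minors are also at most one. Hence $\Psi_d\le\lambda\beta+24m^*=O(m^*)$. ∎

### 5.2 An arbitrary metric

For metric models the answer splits into an electrical term, given by (3), and a packing term.

**Corollary 11** *Let $\rho$ be a metric on $\{0,\dots,K\}$ with traversal radii $r_1,\dots,r_K$. For $d\ge2$ put $\rho_d=\min\{\rho,\sqrt d\}$. Then*
$$m^*(\mathcal G_\rho,d)+K=\Theta\Big(K+B(\mathcal G_{\rho_d})+d\sum_{k=1}^K\ln_+\frac{r_k}{\sqrt d}\Big).$$
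*If all nonzero distances are at least two, the $K$ on the left can be omitted.*

**Proof:** For the upper bound, apply Theorem 5, (5) and Lemma 9. The distances of the resulting $V'$ are at most $\min\{\rho,2\tau\}\le1800\rho_d$, so $B(V')=O(B(\mathcal G_{\rho_d}))$.

Let $r_k'$ be the radii of $V$. The first $k+1$ points in its traversal have pairwise $\rho$-distances at least $r_k'$. On the other hand, $k$ balls of $\rho$-radius $r_k$ cover all indices. Hence $r_k'\le2r_k$. When $r_k'>\tau$, this gives $\ln(r_k'/\sqrt d)\le2\ln(r_k/\sqrt d)$.

For the lower bound, Lemmas 2 and 8 give $B(\mathcal G_{\rho_d})=O(m^*+K)$. Lemma 7 handles the radii above $\tau$. Each remaining radius above $\sqrt d$ contributes $O(d)$.

To control the number of these radii, put $V_{z_k,i}=[\sqrt d/2-\rho(i,z_k)]_+$ whenever $r_k>\sqrt d$, and set the other rows to zero. The centers $z_k$ are more than $\sqrt d$ from each other and from $0$, so the rows have disjoint supports. The triangle inequality then shows that $V$ belongs to $\mathcal G_{\rho_d}$. By (2),
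$$d\cdot\#\{k:r_k>\sqrt d\}\le4B(\mathcal G_{\rho_d}).$$

Finally, if all nonzero distances are at least two, every choice $u_i=\pm e_1$ is allowed, so $m^*\ge K$. ∎

### 5.3 Three examples

The first example below describes tasks drifting at bounded speed. The second describes tasks varying over a planar region. The third allows the displacements typical of a random walk.

**Corollary 12** *For $K,d\ge2$, the following hold.*

| | *Indices* | $\rho(i,j)$ | $m^*(\mathcal G_\rho,d)$ |
|---|---|---|---|
| (a) | $\{0,\dots,K\}$ | $2\lvert i-j\rvert$ | $\Theta(K\min\{K,\sqrt d\})$ |
| (b) | $\{0,\dots,n-1\}^2$, with $K=n^2-1$ and the origin as index $0$ | $2\lVert i-j\rVert_1$ | $\Theta(K\ln\min\{K,d\})$ |
| (c) | $\{0,\dots,K\}$ | $2\sqrt{\lvert i-j\rvert}$ | $\Theta(K\ln^2\min\{K,d\})$ |

**Remark** In both (b) and (c), the largest $\delta$-separated set has $\Theta(K/\delta^2)$ points for $2\le\delta\le\sqrt K$. Their mistake bounds nevertheless differ by an unbounded factor. The squared logarithm in (c) comes from the dyadic argument behind the Rademacher–Menshov inequality.

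For comparison, using $I+L$ with the Laplacian of the grid in (b) gives a Perceptron bound of order $K^2$.

**Proof:** We apply Corollary 11. Packing gives $r_k\le2K/k$ in (a), and $r_k=O(\sqrt{K/k})$ in (b) and (c). Since $\sum_k\ln_+(a/k)\le a$, the packing term is $O(K)$ in (b) and (c). In (a) it is $O(K\sqrt d)$, and it vanishes when $\sqrt d\ge2K$.

It remains to estimate $B(\mathcal G_{\rho_d})$. In the three cases let $s$ be, respectively,
$$\min\{K,\lceil\sqrt d\rceil\},\qquad\min\{n,\lceil\sqrt d\rceil\},\qquad\min\{K,d\}.$$

*Upper bounds.* We use (3). In (a) and (b), let $D\in\{1,2\}$ be the lattice dimension. Cover the indices by $O(K/s^D)$ boxes of side $s$. Give the lattice edges unit weight, and join one point of each box to $0$ with weight $s^{D-2}$.

Since $\rho_d=O(s)$, we have $\sum w_{ij}\rho_d(i,j)^2=O(K)$. Resistances within a box are $O(s)$ for $D=1$ and, by the standard planar estimate, $O(\ln s)$ for $D=2$ (see [16, Chapter 2]). This gives $O(Ks)$ and $O(K\ln s)$.

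In (c), let $J=\lfloor\log_2s\rfloor$. Join each positive multiple of $2^J$ to $0$. Join every other task $i$ to $i-2^l$, where $2^l$ is the largest power of two dividing $i$. With unit weights, each of the $J+1$ levels contributes $O(K)$ to $\sum w_{ij}\rho_d(i,j)^2$. Every resistance to $0$ is at most $J+1$. This gives $O(K\ln^2s)$.

*Lower bounds.* Since $m^*\ge K$, we may assume $s\ge8$. Write $|z|$ for the $\ell_1$ norm on the lattice. In the three cases take, respectively,
$$g(z)=\frac{[s/2-|z|]_+}{\sqrt s},\qquad g(z)=\frac1{\sqrt{\ln s}}\ln_+\frac s{2+2|z|},\qquad g(z)=\ln_+\frac s{2+2|z|}.$$
In each case $\sum_zg(z)^2=O(d)$.

For a unit lattice step $e$, the sum $\sum_z(g(z+e)-g(z))^2$ is $O(1)$ in (a). In (b) it is $O\big((\ln s)^{-1}\sum_{|z|\le s}(1+|z|)^{-2}\big)=O(1)$. In (c), for every integer $j\ge1$,
$$\sum_z\big(g(z+j)-g(z)\big)^2\le2\sum_z\ln^2\Big(1+\frac j{1+|z|}\Big)=O(j).$$

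Set $V_{ki}=g(i-k)$ for the $\Omega(K)$ tasks $k$ with $|k|\ge s/2$, and set the other rows to zero. This formula is consistent with $v_0=0$. The estimates above give $\|v_i-v_j\|=O(\rho_d(i,j))$, so a constant multiple of $V$ belongs to $\mathcal G_{\rho_d}$.

By (2), $B(\mathcal G_{\rho_d})=\Omega(Kg(0)^2)$. This is $\Omega(Ks)$, $\Omega(K\ln s)$ and $\Omega(K\ln^2s)$ in the three cases. ∎

## 6 Conclusions and open problems

For a known convex relatedness model in high dimension, no deterministic learner improves on the best multitask Perceptron bound by more than $K$ mistakes. For distance models and separable sequences, one interaction matrix remains sufficient in every dimension $d\ge2$, up to constant factors and an additive $O(K)$, when it is used in a Gaussian prior.

Three questions remain open. First, the constant in the lower bound of Theorem 5 is very small, and we do not know its best value. Second, our finite-dimensional lower bounds concern the separable case, and the joint dependence on dimension and hinge loss is not determined here. Third, Lemma 8 depends on Euclidean Lipschitz extension, so the corresponding question for the $p$-norm algorithms of [2] needs a different argument.
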